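\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathbf K}
\newcommand{\Sf}{\mathbf S_f}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\argmin}{argmin}

\title{Proximal splitting without qualification conditions\\ and the maximality problem for the variational sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
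Splitting and penalization methods for equilibrium problems are usually analysed under a qualification condition. We study what happens without one. We show that the variational sum of Attouch, Baillon and Th\'era need not be maximal, even for two maximally monotone operators in the plane whose domains meet. This answers an open question. In $\R^d$ we determine all pairs of domain closures that guarantee maximality, and in $\R^3$ we show that no extension of the pointwise sum is both maximal and associative. Monotone equilibrium bifunctions on a Hilbert space, in contrast, need no qualification: the variational sum is maximal, Trotter's product formula holds, and inertial proximal splitting converges strongly for bilevel problems with a strongly monotone upper level. We also prove a converse. A maximally monotone operator with bounded domain in $\R^d$ is compatible with every convex penalization if and only if it comes from such a bifunction, defined away from extreme points.
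\end{abstract}

\noindent\textbf{AMS classification:} 47H05; 47H20; 49J40; 90C33; 65K15.

\section{Introduction}

Let $\K$ be a nonempty closed convex subset of a real Hilbert space $\HH$, and let $f,g:\K\times\K\to\R$ be monotone bifunctions which vanish on the diagonal and are convex and lower semicontinuous in the second variable. The bilevel equilibrium problem asks for $\bar x\in\Sf$ such that
\begin{equation}\tag{$\mathbf{BEP}$}
g(\bar x,y)\ge0,\quad\forall y\in\Sf,
\end{equation}
where $\Sf$, assumed nonempty, is the set of $u\in\K$ satisfying
\begin{equation}\tag{$\mathbf{EP}$}
f(u,y)\ge0,\quad\forall y\in\K.
\end{equation}

Proximal methods for $\mathbf{(BEP)}$ go back to Moudafi \cite{Mou}, and Chbani and Riahi \cite{CR} proposed to use the resolvents of $f$ and $g$ separately. Balhag, Mazgouri, Riahi and Th\'era \cite{BMRT} added inertia and obtained the following scheme.

\medskip\hrule\smallskip
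\noindent\textbf{Algorithm (IPSA).} Given $x_0,x_1\in\K$, $\lambda_n,\beta_n>0$ and $\alpha_n\ge0$, compute for $n\ge1$
\[
y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_{n+1}=J^{g}_{\lambda_n}(y_n),\qquad x_{n+1}=J^{\beta_nf}_{\lambda_n}(z_{n+1}).
\]
\hrule\medskip

The analysis in \cite{BMRT}, and in its sequel \cite{MRT}, passes from $g$ to its associated monotone operator $A^g$ and assumes that
\begin{equation}\label{QC}
\dom A^g=\K\quad\text{and}\quad\R_+(\K-\Sf)\text{ is a closed linear subspace}.
\end{equation}
This condition, of Attouch--Riahi--Th\'era type \cite{ART}, turns $\mathbf{(BEP)}$ into the inclusion $0\in A^g(\bar x)+N_{\Sf}(\bar x)$. Other recent work starts from such an inclusion \cite{BCCH}, and a related condition is used for sums of bifunctions in \cite{BG}. Yet the problem and the algorithm make sense without \eqref{QC}, even when $A^g+N_{\Sf}$ has an empty graph. One is led to ask what splitting computes in that case, and whether bifunctions behave better than general operators.

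The first question has a long history. For maximally monotone $A$ and $B$, Attouch, Baillon and Th\'era \cite{ABT} introduced in 1994 the \emph{variational sum}
\[
A+_vB=\liminf_{\lambda,\mu\to0}\,(A_\lambda+B_\mu),
\]
built from the Yosida approximations. They proved that it is maximal when $\overline{A+B}$ is maximal, and that $\partial\varphi+_v\partial\psi=\partial(\varphi+\psi)$ whenever $\varphi+\psi$ is proper. Revalski and Th\'era \cite{RT} extended the construction to reflexive spaces. Garc\'ia and Lassonde \cite{GL} showed that it is a representable extension of $A+B$, and recorded its maximality in general as an open question.

The situation for Trotter's product formula is similar. It is known under maximality hypotheses on the sum \cite{Bre,BP}, and fractional step methods converge for coercive operators in a variational setting \cite{Tem}. It holds without qualification for closed linear forms (Kato \cite{Kato}, with Simon's addendum on the sectorial case) and for subdifferentials (Kato and Masuda \cite{KM}). In infinite dimension it can fail for a linear semigroup and a projection \cite{MS}, and Matolcsi \cite{Mat} used it to characterize the linear generators that come from closed forms. Theorem \ref{thm-conv} below is a nonlinear result in the same spirit, with penalization as the test.

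The paper is organized as follows. Section 2 introduces \emph{closed bifunctions}. They cover the bifunctions above, all subdifferentials, closed sectorial forms, and all maximally monotone operators with closed domain.

Section 3 contains the positive results. In Subsection 3.1 we prove that
\[
A^f+_vA^g=A^{f+g}
\]
and that Trotter's formula holds, assuming only that the bifunctions are defined at a common point (Theorems \ref{thm-sum} and \ref{thm-prod}). In Subsection 3.2 we remove \eqref{QC} from the strong convergence theorem for \textbf{(IPSA)}. In Subsection 3.3 we prove that the bifunction structure is also \emph{necessary} for penalization to work without qualification (Theorem \ref{thm-conv}). This converse is established for bounded domains in finite dimension only.

Section 4 answers the maximality question in the negative. A counterexample is given by the normal cone to the horizontal axis of $\R^2$ and the field
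\[
(r,s)\longmapsto\Big(\big(2+\sin(\tfrac14\ln s)\big)r,\ -\frac{r^2}{4s}\Big),\qquad s>0,
\]
completed at the origin. Theorem \ref{thm-dich} determines exactly which pairs of domain closures in $\R^d$ allow such a failure. Theorem \ref{thm-assoc} shows that no other definition of the sum restores maximality while keeping associativity. The standard results we use are stated in the Appendix.

\section{Notations and background}

Operators are identified with their graphs. For a closed convex set $C$, we write $\delta_C$, $N_C$ and $P_C$ for its indicator function, normal cone and projection. The closed unit ball is $\mathbb B$, and $\ri$ denotes relative interior. A point of a convex set is \emph{non-extreme} if it is the midpoint of two distinct points of the set.

\begin{definition}\label{def}
Let $\emptyset\ne D\subset\HH$. A map $f:D\times\HH\to\R\cup\{+\infty\}$ is a \emph{closed bifunction with base} $D$ if:
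\begin{itemize}
\item[(i)] $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in D$;
\item[(ii)] $f(x,\cdot)$ is convex and lower semicontinuous on $\HH$ for each $x\in D$;
\item[(iii)] for each $x\in D$, every non-extreme point of $\dom f(x,\cdot)$ belongs to $D$.
\end{itemize}
Its \emph{associated operator} $A^f$ is defined by
\[
x^*\in A^f(x)\iff f(y,x)\le\ip{x^*}{x-y},\quad\forall y\in D.
\]
\end{definition}

By (i) and (iii), $D$ is convex and $D\subset\dom f(x,\cdot)\subset\overline D$. A finite sum of closed bifunctions is a closed bifunction on the intersection of their bases, provided this intersection is nonempty. By (ii), each $f(y,\cdot)$ has a continuous affine minorant, so that
\begin{equation}\label{minor}
f(y,x)\ge-M_y(1+\|x\|),\quad\forall x\in\HH,
\end{equation}
for some constant $M_y$. The next lemma follows the classical argument of Minty and Fan; compare \cite{BO}.

\begin{lemma}\label{lem-max}
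Let $f$ be a closed bifunction with base $D$. Then $A^f$ is maximally monotone and $\overline{\dom A^f}=\overline D$. Moreover, $q=J^f_\lambda(p):=(\Id+\lambda A^f)^{-1}p$ satisfies
\begin{equation}\label{res}
\|q-y\|^2+\|q-p\|^2+2\lambda f(y,q)\le\|p-y\|^2,\quad\forall y\in D.
\end{equation}
\end{lemma}

\begin{proof}
Let $(x,x^*),(z,z^*)\in A^f$ with $x\ne z$. By (iii), $m=(x+z)/2\in D$, and
\[
0=2f(m,m)\le f(m,x)+f(m,z)\le\tfrac12\ip{x^*-z^*}{x-z}.
\]
Thus $A^f$ is monotone. Fix $w\in\HH$. For $y\in D$, the convex set $E_y=\{x:f(y,x)+\ip{x-w}{x-y}\le0\}$ is weakly compact by \eqref{minor}. If $x=\sum\mu_iy_i$ is a convex combination of points of $D$, then
\[
\sum\mu_i\big[f(y_i,x)+\ip{x-w}{x-y_i}\big]\le-\sum\mu_if(x,y_i)\le0,
\]
so $x$ lies in some $E_{y_i}$. Lemma \ref{A-fan} gives a point $x$ in all the $E_y$, that is, $w-x\in A^f(x)$. Hence $A^f$ is maximal.

Inequality \eqref{res} restates $(p-q)/\lambda\in A^f(q)$. With $p=y$ and \eqref{minor}, it gives $J^f_\lambda(y)\to y$ as $\lambda\to0$. Therefore $D\subset\overline{\dom A^f}\subset\overline D$.
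\end{proof}

\begin{remark}\label{rem-ex}
The following are closed bifunctions, once extended by $+\infty$ for $y\notin D$.
\begin{itemize}
\item[(a)] The bifunctions of Section 1, with $D=\K$. If $f$ is upper hemicontinuous in its first variable, Minty's lemma \cite{BO} shows that $A^f$ and $J^f_\lambda$ are the usual operator and resolvent: $x^*\in A^f(x)$ if and only if $x\in\K$ and $f(x,y)\ge\ip{x^*}{y-x}$ for all $y\in\K$.
\item[(b)] $f(x,y)=\varphi(y)-\varphi(x)$ on $D=\dom\varphi$, for $\varphi$ proper, convex and lower semicontinuous. Here $A^f=\partial\varphi$.
\item[(c)] $f(x,y)=\ip{\sigma(x)}{y-x}$ on $D=\dom A$, where $A$ is maximally monotone with closed domain and $\sigma$ is a selection of $A$. Here $A^f=A$.
\item[(d)] $f(x,y)=\frac12\mathfrak a(x+y,y-x)$ on $D=V$. Here $V$ is a Hilbert space continuously embedded in $\HH$, and $\mathfrak a$ is a continuous bilinear form on $V$ with $\mathfrak a(v,v)\ge0$ and $\mathfrak a(v,v)+\|v\|^2\ge c\|v\|_V^2$ for some $c>0$. Then $A^f$ is the operator of the form.
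\end{itemize}
In (b)--(d), the operator named is maximally monotone and is contained in $A^f$, hence equals it. In (d), lower semicontinuity holds because sublevel sets of $f(x,\cdot)$ meet balls of $\HH$ in weakly compact subsets of $V$.
\end{remark}

\subsection{Preliminaries from monotone operator theory}

Let $A,B$ be maximally monotone. Put $A_\lambda=\lambda^{-1}(\Id-(\Id+\lambda A)^{-1})$ for $\lambda>0$, and $A_0=A$. In both cases, $x^*\in A_\lambda x$ means $x^*\in A(x-\lambda x^*)$. Following \cite{ABT}, a pair belongs to $A+_vB$ if, for all $\lambda_n,\mu_n\ge0$ tending to $0$ with $\lambda_n+\mu_n>0$, it is a strong limit of pairs in $A_{\lambda_n}+B_{\mu_n}$.

For maximally monotone $T_n$ and $T$, we write $T_n\to T$ if every pair in $T$ is a strong limit of pairs in $T_n$. Since resolvents are nonexpansive and everywhere defined, this is equivalent to $(\Id+T_n)^{-1}w\to(\Id+T)^{-1}w$ for all $w$. The operator $A+_vB$ is monotone. Hence it equals a given maximally monotone $T$ if and only if $A_{\lambda_n}+B_{\mu_n}\to T$ for all sequences as above.

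We also set
\[
\gamma_A(x,u)=\sup_{(z,z^*)\in A}\ip{z^*-u}{x-z},\qquad\kappa_A(x)=\inf_{u\in\HH}\gamma_A(x,u).
\]
By maximality, $\gamma_A\ge0$, with equality exactly on $A$. The function $\gamma_A(x,u)+\ip xu$ is the Fitzpatrick function \cite{Fit}; it is a supremum of affine functions of $(x,u)$. Its convexity at a midpoint gives the known inequality (see \cite{VZ})
\begin{equation}\label{VZ}
\ip{u-v}{x-y}\ge-2\gamma_A(x,u)-2\gamma_A(y,v).
\end{equation}
The equality $\kappa_A(x)=0$ says that $x$ lies in the domain of every enlargement $A^\varepsilon$, $\varepsilon>0$, in the sense of \cite{BIS}.

\subsection{Assumptions}

In Subsection 3.1, $f_1,\dots,f_N$ are closed bifunctions with bases $D_1,\dots,D_N$. We put $f=\sum f_i$ and $K_i=\overline{D_i}$. The only assumption is
\[
D:=D_1\cap\dots\cap D_N\ne\emptyset.
\]
No continuity in the first variable is required, and the domains of the operators $A^{f_i}$ may be disjoint.

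\section{The main results}

\subsection{The variational sum and the product formula}

Both theorems of this subsection rest on the following criterion. It allows each bifunction to be evaluated at a different point.

\begin{lemma}\label{lem-key}
Let $\tau>0$ and $w\in\HH$. Suppose that $\{x_n\}$ is bounded, that $x_n^i-x_n\rightharpoonup0$ for each $i$, and that
\begin{equation}\label{key}
\tau\sum_{i=1}^Nf_i(y,x^i_n)+\ip{x_n-w}{x_n-y}\le0,\quad\forall y\in D.
\end{equation}
Then $x_n\to J^f_\tau(w)$ strongly.
\end{lemma}

\begin{proof}
Consider any subsequence along which $x_n\rightharpoonup x$ and $\|x_n-x\|^2\to\eta$. By weak lower semicontinuity,
\begin{equation}\label{key2}
\tau f(y,x)+\ip{x-w}{x-y}+\eta\le0,\quad\forall y\in D.
\end{equation}
Hence $x=J^f_\tau(w)$. Fix $y_0\in D$. For $0<t<1$, the point $v_t=(1-t)x+ty_0$ lies in $D$ by Definition \ref{def}(iii), and
\[
0\le(1-t)f(v_t,x)+tf(v_t,y_0)\le(1-t)f(v_t,x)-tf(y_0,v_t).
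\]
By \eqref{minor}, $\liminf_{t\to0}f(v_t,x)\ge0$. Taking $y=v_t$ in \eqref{key2} and letting $t\to0$ gives $\eta=0$.
\end{proof}

\begin{theorem}\label{thm-sum}
If $D_1\cap D_2\neq\emptyset$, then $A^{f_1}+_vA^{f_2}=A^{f_1+f_2}$. In particular, this variational sum is maximally monotone.
\end{theorem}

\begin{proof}
Fix $w$ and admissible sequences $\lambda_n,\mu_n$, and let $x_n=(\Id+A^{f_1}_{\lambda_n}+A^{f_2}_{\mu_n})^{-1}w$. Then $w-x_n=a_n+b_n$, where $a_n\in A^{f_1}(x_n^1)$, $b_n\in A^{f_2}(x_n^2)$, $x_n^1=x_n-\lambda_na_n$ and $x_n^2=x_n-\mu_nb_n$. Adding the defining inequalities gives, for $y\in D_1\cap D_2$,
\begin{equation}\label{yos}
f_1(y,x^1_n)+f_2(y,x_n^2)+\lambda_n\|a_n\|^2+\mu_n\|b_n\|^2+\ip{x_n-w}{x_n-y}\le0.
\end{equation}
For fixed $y$, the first two terms add up to at least $-M(1+\|x_n\|+\lambda_n\|a_n\|+\mu_n\|b_n\|)$. By Young's inequality, $x_n$, $\lambda_n\|a_n\|^2$ and $\mu_n\|b_n\|^2$ are bounded. Thus $x_n^i-x_n\to0$, and Lemma \ref{lem-key} yields $x_n\to J_1^{f_1+f_2}(w)$.
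\end{proof}

It follows that the variational sum is associative on closed bifunctions whose bases have a common point. Remark \ref{rem-ex}(c) also gives a statement in which no bifunction appears.

\begin{corollary}\label{cor-closed}
If two maximally monotone operators have closed domains with a common point, then their variational sum is maximally monotone.
\end{corollary}

Let $S_i$ and $S$ be the contraction semigroups generated by $-A^{f_i}$ on $K_i$ and by $-A^f$ on $\overline D$. For each $i$, choose either
\[
F_i(\lambda)=J^{f_i}_\lambda\qquad\text{or}\qquad F_i(\lambda)=S_i(\lambda)P_{K_i},
\]
and put $F(\lambda)=F_N(\lambda)\cdots F_1(\lambda)$.

\begin{theorem}\label{thm-prod}
For every $x\in\overline D$, we have $F(t/n)^nx\to S(t)x$ strongly, uniformly for $t$ in bounded subsets of $]0,+\infty[$.
\end{theorem}

\begin{proof}
As in \cite{KM}, we check the resolvent condition of Lemma \ref{A-BP}.

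\medskip\noindent\textbf{Step 1: Estimates for one factor.}
Given $i$, $\lambda$ and $p\in\HH$, define $\xi(0)=p$. For $0<s\le\lambda$, let $\xi(s)=J_\lambda^{f_i}(p)$ or $\xi(s)=S_i(s)P_{K_i}p$, according to the choice of $F_i$. Let $\bar\xi\in K_i$ be the mean of $\xi$ over $[0,\lambda]$. For $y\in D_i$ we have
\begin{gather}
\|\xi(\lambda)-y\|^2+\dist(p,K_i)^2+2\lambda f_i(y,\bar\xi)\le\|p-y\|^2,\label{one}\\
\|\xi(s')-y\|^2\le\|\xi(s)-y\|^2+O(\lambda),\qquad0\le s\le s'\le\lambda,\label{two}
\end{gather}
where the constant in \eqref{two} depends only on $f_i$, $y$ and a bound for $\xi$.

For a resolvent, both follow from \eqref{res} and \eqref{minor}. For a trajectory of $S_i$ starting in $\dom A^{f_i}$, we have $\frac d{ds}\|\xi(s)-y\|^2\le-2f_i(y,\xi(s))$ almost everywhere. We integrate, using Jensen's inequality for \eqref{one} and \eqref{minor} for \eqref{two}. Density and lower semicontinuity extend the result to $p\in K_i$. Finally, $\|P_{K_i}p-y\|^2+\dist(p,K_i)^2\le\|p-y\|^2$ gives the general case.

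\medskip\noindent\textbf{Step 2: Boundedness.}
Fix $\tau>0$, $w\in\HH$ and $y_0\in D$, and let $\lambda\to0$ along a sequence. Put
\[
p^0=\big(\Id+\tfrac\tau\lambda(\Id-F(\lambda))\big)^{-1}w,\qquad p^i=F_i(\lambda)p^{i-1},
\]
so that $p^N=p^0+\frac\lambda\tau(p^0-w)$. Let $\xi^i$ be the curve of Step 1 from $p^{i-1}$ to $p^i$. Summing \eqref{one} over $i$ gives
\begin{equation}\label{three}
\tau\sum_if_i(y,\bar\xi^i)+\ip{p^0-w}{p^0-y}\le0,\quad\forall y\in D.
\end{equation}
The maps $p\mapsto\xi(s)$ are nonexpansive and move $y_0$ by $o(1)$, uniformly in $s$. Hence $\|\xi^i(s)-y_0\|\le\|p^0-y_0\|+o(1)$. With \eqref{minor} and \eqref{three}, this shows that $p^0$ and all the curves stay bounded.

\medskip\noindent\textbf{Step 3: The intermediate points have the same weak limits.}
Since $p^N-p^0=O(\lambda)$, inequality \eqref{two} with $y=y_0$ forces
\[
\|\xi^i(s)-y_0\|^2=\|p^0-y_0\|^2+O(\lambda)\quad\text{for all }i,s.
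\]
Then \eqref{one} gives $\dist(p^{i-1},K_i)\to0$. Subtracting the last identity from \eqref{two} gives
\begin{equation}\label{four}
\ip{\xi^i(s')-\xi^i(s)}{y-y_0}\ge-O(\lambda),\qquad y\in D_i,\ s\le s'.
\end{equation}
Take any subsequence along which $p^0,\bar\xi^1,p^1,\dots,\bar\xi^N,p^N$ converge weakly, to $q_0,q_1,\dots,q_{2N}=q_0$. For $k\in\{2i-2,2i-1\}$ we have $q_k\in K_i$. Averaging \eqref{four} and passing to the limit gives $\ip{q_{k+1}-q_k}{y-y_0}\ge0$ for $y\in D_i$, hence for $y\in K_i$. The choice $y=q_k$ yields
\[
\|q_{k+1}-y_0\|^2\ge\|q_k-y_0\|^2+\|q_{k+1}-q_k\|^2.
\]
Summing over $k$ shows that all the $q_k$ coincide. Thus $\bar\xi^i-p^0\rightharpoonup0$. By \eqref{three} and Lemma \ref{lem-key}, $p^0\to J^f_\tau(w)$, as required.
\end{proof}

\subsection{Strong convergence of (IPSA)}

We return to the setting of Section 1. The next result is \cite[Theorem 3.4]{BMRT} with both parts of \eqref{QC} removed. It also allows somewhat more inertia.

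\begin{theorem}\label{thm-ipsa}
Let $f$ and $g$ be upper hemicontinuous, with $g(x,y)+g(y,x)\le-\rho\|x-y\|^2$ for some $\rho>0$. Assume that:
\begin{itemize}
\item $\{\alpha_n\}$ is nondecreasing and $0\le\alpha_n\le\alpha<\sqrt5-2$;
\item $\lambda_n\to0$, $\sum\lambda_n=+\infty$ and $\liminf\lambda_n\beta_n>0$.
\end{itemize}
Then the sequence generated by \textbf{\textup{(IPSA)}} converges strongly to the unique solution $u$ of $\mathbf{(BEP)}$.
\end{theorem}

\begin{proof}
The set $\Sf=(A^f)^{-1}(0)$ is closed and convex. The operator associated with the restriction of $g$ to $\Sf$ is maximal and strongly monotone, so it has exactly one zero $u$.

\medskip\noindent\textbf{Step 1: An energy inequality.}
Put $a_n=\|x_n-u\|^2$, $d_n=\|x_n-x_{n-1}\|^2$ and $e_n=\|x_{n+1}-z_{n+1}\|^2+\|z_{n+1}-y_n\|^2$. Test both resolvent inequalities at $u$, and use $f(x_{n+1},u)\le0$. This gives
\[
a_{n+1}+e_n+2\lambda_n\big[g(u,z_{n+1})+\rho\|z_{n+1}-u\|^2\big]\le\|y_n-u\|^2 .
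\]
Moreover,
\begin{gather*}
\|y_n-u\|^2=(1+\alpha_n)a_n-\alpha_na_{n-1}+\alpha_n(1+\alpha_n)d_n,\\
2e_n\ge\|x_{n+1}-y_n\|^2\ge(1-\alpha)d_{n+1}-\alpha(1-\alpha)d_n.
\end{gather*}
Since $\alpha<\sqrt5-2$, there is $\theta\in\,]0,\frac12[$ with
\[
c:=\alpha(1+\alpha)+\theta\alpha(1-\alpha)<\theta(1-\alpha)=:c'.
\]
Set $E_n=a_n-\alpha_na_{n-1}+cd_n$. As $\alpha_{n+1}\ge\alpha_n$, we obtain
\[
E_{n+1}-E_n\le-(c'-c)d_{n+1}-(1-2\theta)e_n-2\lambda_n\big[g(u,z_{n+1})+\rho\|z_{n+1}-u\|^2\big].
\]
Also $E_{n+1}\le\|z_{n+1}-u\|^2+cd_{n+1}$. Therefore, once $\rho c\lambda_n\le c'-c$,
\begin{gather*}
(1+\rho\lambda_n)E_{n+1}\le E_n+\lambda_ns_n,\\
s_n:=-2g(u,z_{n+1})-\rho\|z_{n+1}-u\|^2-(1-2\theta)e_n/\lambda_n.
\end{gather*}

\noindent\textbf{Step 2: $\limsup s_n\le0$.}
Suppose that $s_n\ge\varepsilon>0$ along a subsequence. By \eqref{minor}, along this subsequence $z_{n+1}$ is bounded and $e_n=O(\lambda_n)$. We may thus assume that $z_{n+1}$ and $x_{n+1}$ converge weakly to the same $v\in\K$. For $y\in\K$,
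\[
f(y,x_{n+1})\le\frac{\ip{z_{n+1}-x_{n+1}}{x_{n+1}-y}}{\lambda_n\beta_n}\longrightarrow0,
\]
so $v\in\Sf$. Hence $\varepsilon\le-2g(u,v)\le0$, a contradiction.

Lemma \ref{A-seq} now gives $\limsup E_n\le0$. Since $a_n\le\alpha a_{n-1}+E_n$ and $\alpha<1$, we conclude that $a_n\to0$.
\end{proof}

\begin{remark}\label{rem-half}
Let $\K=\R\times[0,+\infty[$, $f(x,y)=y_2-x_2$ and $g(x,y)=\ip{Mx-b}{y-x}-\sqrt{y_2}+\sqrt{x_2}$, where $M+M^{\top}$ is positive definite. Then $\Sf=\R\times\{0\}$, both parts of \eqref{QC} fail, and $A^g+N_{\Sf}$ is empty. Theorem \ref{thm-ipsa} still applies.
\end{remark}

\begin{remark}
Monotonicity of $g$ alone is not enough. Take $\K=\R^2=\mathbb C$, $f=0$, $g(x,y)=\ip{\mathrm ix}{y-x}$, $\alpha_n=0$, $\lambda_n=1/n$, $\beta_n=n$ and $x_1\ne0$. Then $x_{n+1}=x_n/(1+\mathrm i/n)$, so $|x_n|$ has a positive limit, while the only solution is $0$. In particular, the weak convergence statement \cite[Theorem 3.3]{BMRT} needs a further hypothesis.
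\end{remark}

\subsection{Necessity of the bifunction structure}

Suppose now that the upper level is an arbitrary maximally monotone operator $A$, and that the lower level minimizes a convex function $\psi$. Penalization is meaningful if $A+\beta\partial\psi$ has a limit as $\beta\to+\infty$, and if the limit problem is posed on $\argmin\psi$ and not on a smaller closed set. We show that this requirement forces $A$ to come from a bifunction.

\begin{theorem}\label{thm-conv}
Let $A$ be maximally monotone on $\R^d$, with $K=\overline{\dom A}$ bounded. The following are equivalent:
\begin{itemize}
\item[(a)] for every convex $\psi:\R^d\to\R$ with $\emptyset\ne\argmin\psi\subset K$, the operators $A+\beta\partial\psi$ converge, as $\beta\to+\infty$, to a maximally monotone operator whose domain has closure $\argmin\psi$;
\item[(b)] $\kappa_A(x)=0$ at every non-extreme point $x$ of $K$;
\item[(c)] $A=A^g$ for a closed bifunction $g$ whose base contains all non-extreme points of $K$.
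\end{itemize}
In that case, the limit in (a) depends on $\psi$ only through $\argmin\psi$.
\end{theorem}

The first task is to restrict an operator satisfying (a) to subsets of $K$, including subsets that miss its domain. Below, $C$, $C'$ and $C_n$ are nonempty compact convex subsets of $K$, and sets converge in the Hausdorff distance.

\begin{lemma}\label{lem-trace}
Assume (a). To each $C$ one can attach a maximally monotone operator $A_C$, with $\overline{\dom A_C}=C$, so that:
\begin{itemize}
\item[(i)] if $(x,x^*)\in A$ and $x\in C$, then $(x,x^*)\in A_C$;
\item[(ii)] if $(x,x^*)\in A_C$ and $x\in C'\subset C$, then $(x,x^*)\in A_{C'}$;
\item[(iii)] if $C_n\supset C$ and $C_n\to C$, then $A_{C_n}\to A_C$.
\end{itemize}
\end{lemma}

\begin{proof}
An \emph{envelope} of $C$ is a sequence of compact convex sets $Q_k\subset\R^d$ which contain $C$ in their interiors and converge to $C$. Each $A+N_{Q_k}$ is maximal by Lemma \ref{A-mon}. Write $R_Q=(\Id+A+N_Q)^{-1}$.

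Consider first a decreasing envelope. Let $\{w_j\}$ be dense in $\R^d$, put $x_{kj}=R_{Q_k}w_j$, and choose $\nu_{kj}\in N_{Q_k}(x_{kj})$ with $w_j-x_{kj}-\nu_{kj}\in Ax_{kj}$. Starting from $\beta_0=1$, set $c_k=2^{-k}/\beta_{k-1}$ and choose $\beta_k\ge\beta_{k-1}+1$ with $\beta_kc_k\ge\max_{j\le k}\|\nu_{kj}\|$. The convex function
\[
\psi=\sum_{k\ge1}c_k\dist(\cdot,Q_k)
\]
is Lipschitz, and $\argmin\psi=C$. Fix $j\le k$ and consider the terms of $\beta_k\psi$ at $x_{kj}$. The first $k-1$ have the subgradient $0$, the $k$-th has the subgradient $\nu_{kj}$, and the sum of the others is $2^{-k}$-Lipschitz. Hence
\[
\|R_{Q_k}w_j-(\Id+A+\beta_k\partial\psi)^{-1}w_j\|\le2^{-k}.
\]
By (a) and nonexpansiveness, $A+N_{Q_k}$ converges to a maximally monotone operator whose domain has closure $C$.

Let $A_C$ be this limit for the envelope $C+\frac1k\mathbb B$. Any two envelopes have subsequences that interlace into a decreasing envelope. Applying this to each subsequence of an arbitrary envelope shows that $A+N_{Q_k}\to A_C$ for \emph{every} envelope of $C$.

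Property (i) holds because $R_{Q_k}(x+x^*)=x$. For (ii), let $x_k=R_{Q_k}(x+x^*)$, so that $x_k\to x$. The sets
\[
Q_k'=Q_k\cap\big(C'+(\|x_k-x\|+\tfrac1k)\mathbb B\big)
\]
form an envelope of $C'$. Since $x_k\in Q'_k\subset Q_k$, we have $R_{Q'_k}(x+x^*)=x_k\to x$, which proves (ii). For (iii), fix $w$ and choose $0<\varepsilon_n\le1/n$ such that $R_{C_n+\varepsilon_n\mathbb B}w$ is within $1/n$ of $(\Id+A_{C_n})^{-1}w$. The sets $C_n+\varepsilon_n\mathbb B$ form an envelope of $C$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-conv}]
(b)$\Rightarrow$(c). Let $D=\{x\in K:\kappa_A(x)=0\}$, which contains $\dom A$. For $x\in D$, define
\[
g(x,y)=\delta_K(y)+\sup_{u}\big\{\ip u{y-x}-2\gamma_A(x,u)\big\}.
\]
Then $g(x,\cdot)$ is convex and lower semicontinuous, and $g(x,x)=-2\kappa_A(x)=0$. Monotonicity is \eqref{VZ}, and Definition \ref{def}(iii) follows from (b). If $(z,z^*)\in A$, then $\ip u{z-x}-\gamma_A(x,u)\le\ip{z^*}{z-x}$ for all $u$. Thus $A\subset A^g$, and equality follows from maximality.

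\medskip
(c)$\Rightarrow$(a). Let $D$ be the base of $g$, so that $\overline D=K$. Put $C=\argmin\psi$ and $x_\beta=(\Id+A+\beta\partial\psi)^{-1}w\in K$. For $y\in D$,
\[
g(y,x_\beta)+\beta\big(\psi(x_\beta)-\psi(y)\big)+\ip{x_\beta-w}{x_\beta-y}\le0.
\]
Hence $\limsup\psi(x_\beta)\le\inf_D\psi=\min\psi$, and $\dist(x_\beta,C)\to0$. If $C$ is a point, the limit operator is $N_C$. Otherwise $\ri C\subset D$. Let $h(y,x)=\delta_C(x)$, a closed bifunction with base $C$. Lemma \ref{lem-key}, applied to $g$ at $x_\beta$ and to $h$ at $P_Cx_\beta$, gives $A+\beta\partial\psi\to A^{g+h}$. The domain of this operator has closure $\overline{C\cap D}=C$. This also proves the last assertion of the theorem.

\medskip
(a)$\Rightarrow$(b). Let $m$ be a non-extreme point of $K$, and let $\Phi\ne\{m\}$ be the face of $K$ with $m\in\ri\Phi$. By Lemmas \ref{lem-trace} and \ref{A-mon}, $\ri\Phi\subset\dom A_\Phi$. Choose $m^*\in A_\Phi(m)$ and define the lower semicontinuous function
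\[
\Gamma(z)=\lim_{r\downarrow0}\ \inf\big\{\ip{y^*-m^*}{y-m}:(y,y^*)\in A,\ \|y-z\|<r\big\},\qquad z\in K.
\]

\noindent\textbf{Step 1: A comparison on thin triangles.}
Let $(y_n,y_n^*)\in A$ with $y_n\to z\in\Phi$, and consider the affine functions $\ell_n(c)=\ip{y_n^*}{y_n-c}$. We claim that, whenever $(c,c^*)\in A_\Phi$ and $c\ne z$,
\begin{equation}\label{tri}
\liminf_n\ell_n(c_n)\ge\ip{c^*}{z-c}\quad\text{for some }c_n\in[c,z]\text{ with }c_n\to c.
\end{equation}
Let $C_n=\conv\{c,z,y_n\}$. By Lemma \ref{lem-trace}(ii), $(c,c^*)\in A_{[c,z]}$. By (iii), it is the limit of pairs $(p_n,p_n^*)\in A_{C_n}$. Since $y_n\to z\ne c$, we can write $p_n=(1-t_n)c_n+t_ny_n$ with $t_n\to0$, $c_n\in[c,z]$ and $c_n\to c$. By (i), $(y_n,y_n^*)\in A_{C_n}$, so that
\[
0\le\ip{y_n^*-p_n^*}{y_n-p_n}=(1-t_n)\big(\ell_n(c_n)-\ip{p_n^*}{y_n-c_n}\big).
\]
This proves \eqref{tri}.

\medskip\noindent\textbf{Step 2: $\Gamma\ge0$ on $\Phi$.}
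Let $z\in\Phi$ with $\Gamma(z)<+\infty$, and choose $(y_n,y_n^*)$ realizing $\Gamma(z)$. Then $\ell_n(m)$ is bounded above.

Suppose that $z\ne m$. Apply \eqref{tri} at the two points $m\pm t(z-m)\in\ri\Phi$, for a small $t>0$. It shows that $\ell_n$ is bounded below at points on both sides of $m$ that stay away from $m$. Hence the slopes of $\ell_n$ along this line are bounded. Now apply \eqref{tri} at $(m,m^*)$. We get $\liminf\ell_n(m)\ge\ip{m^*}{z-m}$, that is, $\Gamma(z)\ge0$.

Suppose that $z=m$. Choose $v\ne0$ with $m\pm v\in\ri\Phi$. For $0<t<1$, apply \eqref{tri} at $m\pm tv$ with $c^*_\pm\in A_\Phi(m\pm tv)$. The point $m$ is a convex combination of the two resulting points, with weights tending to $\frac12$. Therefore
\[
\Gamma(m)=\lim\ell_n(m)\ge-\tfrac t2\ip{c^*_+-c^*_-}{v}.
\]
By monotonicity of $A_\Phi$, the last scalar product is bounded above independently of $t$. Letting $t\to0$ gives $\Gamma(m)\ge0$.

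\medskip\noindent\textbf{Step 3: $\Gamma$ is bounded below on $K$.}
Since $\Gamma(m)\ge0$, there is $r>0$ such that $\ip{q^*}{q-m}\ge-1$ for all $(q,q^*)\in A$ with $\|q-m\|<r$. Fix $\theta\in\,]0,1[$ with $\theta\operatorname{diam}K<r$, and $(k,k^*)\in A$ with $k\in\ri K$. Given $(y,y^*)\in A$ and a small $t>0$, put
\[
m_t=(1-t)m+tk,\qquad q=(1-\theta)m_t+\theta y.
\]
Then $\|q-m\|<r$ and $q\in\ri K\subset\dom A$. For $q^*\in Aq$, monotonicity gives
\begin{align*}
\theta\ip{y^*}{y-m_t}\ge\ip{q^*}{q-m_t}&=(1-t)\ip{q^*}{q-m}+t\ip{q^*}{q-k}\\
&\ge-1+t\ip{k^*}{q-k}.
\end{align*}
Letting $t\to0$ yields $\ip{y^*}{y-m}\ge-1/\theta$. As $K$ is bounded, the claim follows.

\medskip\noindent\textbf{Step 4: Separation.}
The set $E=\{(z,s):z\in K,\ \min(\Gamma(z),0)\le s\le0\}$ is compact, and so is $\conv E$. A convex combination of points of $K$ that equals $m$ involves only points of the face $\Phi$. By Step 2, $(m,-\varepsilon)\notin\conv E$ for every $\varepsilon>0$. A hyperplane strictly separating this point from $\conv E$ is not vertical, since $(m,0)\in E$. Hence there is $u$ with
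\[
\Gamma(z)\ge\ip u{z-m}-\varepsilon,\quad\forall z\in K.
\]
For $(y,y^*)\in A$ this gives $\ip{y^*-m^*-u}{y-m}\ge-\varepsilon$. Thus $\gamma_A(m,m^*+u)\le\varepsilon$, and $\kappa_A(m)=0$.
\end{proof}

\begin{remark}
Extreme points must be exempted in (b). The subdifferential of $-\ln x+\delta_{]0,1]}(x)$ satisfies (c), but $\kappa_A(0)\ge1$.
\end{remark}

\section{Counterexamples}

Put $a(s)=2+\sin(\frac14\ln s)$ for $s>0$. Define $T$ on $\{(r,s):s>0\}\cup\{(0,0)\}$ by
\[
T(r,s)=\Big(a(s)r,\,-\frac{r^2}{4s}\Big)\quad(s>0),\qquad T(0,0)=\{0\}\times\,]-\infty,0].
\]

\begin{lemma}\label{lem-T}
The operator $T$ is maximally monotone on $\R^2$.
\end{lemma}

\begin{proof}
For $s>0$, the Jacobian has diagonal entries $a(s)\ge1$ and $r^2/(4s^2)$. Its off-diagonal entries add up to $\frac r{4s}(\cos(\frac14\ln s)-2)$. The square of this sum is at most $9r^2/(16s^2)$, which is at most four times the product of the diagonal entries. Hence $T$ is monotone on the open half-plane. For $\eta\le0$,
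\[
\ip{T(r,s)-(0,\eta)}{(r,s)}=(a(s)-\tfrac14)r^2-\eta s\ge0,
\]
so $T$ is monotone.

It remains to solve $(p,q)\in(\Id+T)(r,s)$. If $p=0$, take $(r,s)=(0,\max(q,0))$. If $p\ne0$, put $r=p/(1+a(s))$. The continuous function $s\mapsto s-r^2/(4s)$ tends to $-\infty$ at $0$ and to $+\infty$ at $+\infty$, so it takes the value $q$.
\end{proof}

\begin{theorem}\label{thm-dich}
Let $C_1,C_2\subset\R^d$ be closed convex sets with $C_1\cap C_2\ne\emptyset$. The following are equivalent:
\begin{itemize}
\item[(a)] $A+_vB$ is maximal for all maximally monotone $A,B$ with $\overline{\dom A}=C_1$, $\overline{\dom B}=C_2$ and $\dom A\cap\dom B\ne\emptyset$;
\item[(b)] $\R_+(C_1-C_2)$ is a linear subspace, or $C_1\cap C_2$ is a single point.
\end{itemize}
Moreover, $T+_vN_L$ is not maximal for $L=\R\times\{0\}$, although $0\in\dom T\cap L$.
\end{theorem}

\begin{proof}
Recall that $\R_+(C_1-C_2)$ is a subspace if and only if $\ri C_1\cap\ri C_2\ne\emptyset$.

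(b)$\Rightarrow$(a). If the relative interiors meet, Lemma \ref{A-mon} gives the result. Suppose that $C_1\cap C_2=\{y\}$, and choose $y_1^*\in Ay$ and $y_2^*\in By$. By monotonicity, \eqref{yos} holds with $\ip{y_i^*}{\cdot-y}$ in place of $f_i(y,\cdot)$. As before, $x_n$ is bounded and $x_n^i-x_n\to0$. Since $x_n^i\in C_i$, we get $x_n\to y$. Thus $A+_vB=N_{\{y\}}$.

(a)$\Rightarrow$(b). Suppose that (b) fails. Then $C_1$ and $C_2$ are properly separated by a hyperplane \cite[Theorem 11.3]{Roc}, which contains $C_1\cap C_2$. Exchanging the sets if necessary, we choose an origin and orthonormal coordinates $(r,s,\dots)$ such that:
\begin{itemize}
\item $C_1\cap C_2$ contains $0$ and $w=(\omega,0,\dots,0)$ for some $\omega>0$;
\item $s\le0$ on $C_2$, $s\ge0$ on $C_1$, and $s>0$ somewhere on $C_1$.
\end{itemize}
Let $A=(T\times0)+N_{C_1}$ and $B=N_{C_2}$, where $0$ acts on the remaining $d-2$ coordinates. By Lemmas \ref{lem-T} and \ref{A-mon}, $A$ is maximal. Its domain is dense in $C_1$ and contains $0$.

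Let $p_\mu=(r_\mu,s_\mu,\dots)=(\Id+A+B_\mu)^{-1}w$. Since $B_\mu=(\Id-P_{C_2})/\mu$, nonexpansiveness of resolvents gives $\|p_\mu-p_\nu\|\le|\mu^{-1}-\nu^{-1}|\dist(p_\mu,C_2)$. So $p_\mu$ is continuous in $\mu>0$.

We take the scalar product of the inclusion defining $p_\mu$ with $p_\mu-c$, where $c\in[0,w]$. The normal cone contributes a nonnegative term, and $B_\mu$ contributes at least $s_\mu^2/\mu$. If $s_\mu=0$, then $r_\mu=0$, and $c=w$ gives $\omega^2\le0$. Hence $s_\mu>0$. With $a=a(s_\mu)$ and $c=w/(1+a)$, we obtain
\begin{equation}\label{osc}
(1+a)\Big(r_\mu-\frac\omega{1+a}\Big)^2+\frac{s_\mu^2}\mu\le\frac{r_\mu^2}4.
\end{equation}

If $A+_vB$ were maximal, $r_\mu$ would have a limit $r$ as $\mu\to0$. By \eqref{osc}, $s_\mu\to0$. By continuity, $a(s_\mu)$ then takes each of the values $1$ and $3$ for arbitrarily small $\mu$. Therefore
\[
|r-\omega/2|\le|r|/\sqrt8,\qquad|r-\omega/4|\le|r|/4.
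\]
It follows that $|r|\le2|r-\omega/4|+|r-\omega/2|\le(\frac12+\frac1{\sqrt8})|r|$. So $r=0$ and $\omega=0$, a contradiction.

For the last assertion, take $C_1=\{s\ge0\}$ and $C_2=L$. Then $A=T+N_{C_1}=T$.
\end{proof}

\begin{remark}
The same operator shows that Theorems \ref{thm-prod} and \ref{thm-ipsa} fail for general maximally monotone operators. Let $I_n=[-\frac18\ln n-1,-\frac18\ln n]$. Call $n$ \emph{high} if $\sin\ge\frac12$ on $I_n$, and \emph{low} if $\sin\le-\frac12$ on $I_n$. Both kinds occur infinitely often.

For $p>0$, the map $P_L(\Id+\frac1nT)^{-1}$ sends $(p,0)$ to $(r,0)$, where $r=p/(1+a(s)/n)$ and $s=r/(2\sqrt n)$. During $n$ iterations from $(1,0)$ we have $e^{-3}\le r\le1$, so $\frac14\ln s\in I_n$. The final value is at most $e^{-5/2}+o(1)$ for high $n$, and at least $e^{-3/2}$ for low $n$. The product formula therefore diverges.

Next, run \textbf{(IPSA)} with the lower level of Remark \ref{rem-half}, and with the strongly monotone operator $T+\Id-(1,0)$ in place of $A^g$. Take $\alpha_n=0$, $\lambda_n=1/n$, $\beta_n=n$ and $x_1=(\frac13,0)$. Then $x_n=(r_n,0)$ with $\frac14\le r_n\le\frac12$, and
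\[
r_{n+1}-r_n=\tfrac1n\big[1-(1+a(s_n))r_{n+1}\big],\qquad s_n=\frac{r_{n+1}}{2\sqrt{n+1}}.
\]
For $k\le n\le2k$ we have $\frac14\ln s_n\in I_k$. If $r_n\to r$, summing over these blocks gives $r\le\frac27$ from high $k$ and $r\ge\frac25$ from low $k$. So the algorithm diverges.
\end{remark}

One might hope that another definition of the sum does better. The last theorem limits this hope. It uses a saddle function whose value at a corner is ambiguous, a phenomenon described in \cite[Section 34]{Roc}.

\begin{theorem}\label{thm-assoc}
Let $\oplus$ be any rule that assigns, to two maximally monotone operators on $\R^3$ with intersecting domains, a maximally monotone extension of their pointwise sum. Then $\oplus$ is not associative. More precisely, there are a maximally monotone $A$ and normal cones $N_1,N_2$ to two planes, independent of $\oplus$ and with $0$ in all three domains, such that
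\[
(N_1\oplus A)\oplus N_2\ne N_1\oplus(A\oplus N_2).
\]
\end{theorem}

\begin{proof}
For $s,t>0$, the function $\Lambda(r,s,t)=r^2s/(s+t)$ is convex in $(r,t)$ and concave in $s$. Hence the field
\[
V=(\partial_r\Lambda,-\partial_s\Lambda,\partial_t\Lambda)=\Big(\frac{2rs}{s+t},\,-\frac{r^2t}{(s+t)^2},\,-\frac{r^2s}{(s+t)^2}\Big)
\]
is monotone there, and by continuity on $\{s,t\ge0,\ s+t>0\}$. Since $\ip{V(p)}p=2r^2s^2/(s+t)^2\ge0$ at $p=(r,s,t)$, it has a maximally monotone extension $A$ with $0\in A(0)$. Let $N_1$ and $N_2$ be the normal cones to $\{s=0\}$ and $\{t=0\}$.

For $t>0$ we have $V(2,0,t)=(0,-4/t,0)$, so $0\in(N_1+A)(2,0,t)$. Maximally monotone operators have closed graphs. Hence $N_1\oplus A$, and then $(N_1\oplus A)\oplus N_2$, contains the pair $((2,0,0),0)$.

For $s>0$ we have $V(1,s,0)=(2,0,-1/s)$. In the same way, $N_1\oplus(A\oplus N_2)$ contains the pair $((1,0,0),(2,0,0))$. No monotone operator contains both pairs.
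\end{proof}

\appendix
\section{Auxiliary Results}

\begin{lemma}[\cite{Bre}, {\cite[Chapter 12]{RW}}, \cite{ABT}]\label{A-mon}
A monotone operator $A$ is maximal if and only if $\Id+A$ is onto. For maximally monotone $A$ and $B$:
\begin{itemize}
\item[(i)] $\overline{\dom A}$ is convex, and in $\R^d$ its relative interior lies in $\dom A$;
\item[(ii)] $A+B$ is maximal if $\dom A$ meets the interior of $\dom B$, or, in $\R^d$, if the relative interiors of $\overline{\dom A}$ and $\overline{\dom B}$ meet;
\item[(iii)] if $A+B$ is maximal, then $A+_vB=A+B$.
\end{itemize}
\end{lemma}

\begin{lemma}[Fan \cite{Fan}]\label{A-fan}
Let $E_y$, $y\in D\subset\HH$, be weakly compact sets such that $\conv\{y_1,\dots,y_k\}\subset\bigcup_iE_{y_i}$ for all $y_1,\dots,y_k\in D$. Then $\bigcap_{y\in D}E_y\ne\emptyset$.
\end{lemma}

\begin{lemma}[Br\'ezis--Pazy \cite{BP}; {\cite[Chapter IV]{Bre}}]\label{A-BP}
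Let $A$ be maximally monotone, let $S$ be the semigroup generated by $-A$, and let $F(\lambda):\HH\to\HH$, $\lambda>0$, be nonexpansive. Suppose that, for all $\tau>0$ and $w\in\HH$,
\[
\big(\Id+\tfrac\tau\lambda(\Id-F(\lambda))\big)^{-1}w\to(\Id+\tau A)^{-1}w\quad\text{as }\lambda\to0.
\]
Then $F(t/n)^nx\to S(t)x$ for every $x\in\overline{\dom A}$, uniformly for bounded $t>0$.
\end{lemma}

\begin{lemma}\label{A-seq}
Let $\rho,\lambda_n>0$ with $\sum\lambda_n=+\infty$. If real sequences satisfy $(1+\rho\lambda_n)E_{n+1}\le E_n+\lambda_ns_n$ for large $n$, and $\limsup s_n\le0$, then $\limsup E_n\le0$.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, eventually $s_n\le\rho\varepsilon$, so $E_{n+1}-\varepsilon\le(E_n-\varepsilon)/(1+\rho\lambda_n)$. Since $\prod(1+\rho\lambda_n)=+\infty$, we get $\limsup E_n\le\varepsilon$.
\end{proof}

\end{document}
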